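# A Short Proof of the Resampling Guarantee for Concept Drift Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harel, Crammer, El-Yaniv and Mannor (2014) detect concept drift by comparing the loss on an ordered train-test split with the average loss on shuffled splits. We give a short analysis of this detector, using one identity, Hoeffding's lemma and convexity. It proves the false-alarm half of their main theorem as stated. The detection half is false as stated, and we prove it with a correction. For uniformly stable algorithms, the original hypotheses, slack and confidence level are all kept, and the threshold is divided by $1+2p$, where $p$ is the test fraction. Under the weaker assumption of error stability, the theorem holds once the factor $1+2p$ is deleted from both the threshold and the slack. Counterexamples show that the threshold must change in both settings, and the slack in the second.

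## 1. Introduction

A predictor trained on the early part of a data stream may stop being suitable later. One way to notice this is to test it on the most recent window, and to compare the result with what is obtained after shuffling the examples. Harel et al. (2014) proposed this scheme. Their main result, Theorem 3, asserts that for a stable learning algorithm an explicit threshold on this comparison separates small changes in risk from large ones.

Our analysis starts from the fact that each example falls in a shuffled test set with the same probability $p$. A fixed predictor with risk $R_I$ on the training window and $R_J$ on the test window therefore has average shuffled risk $(1-p)R_I+pR_J$. Hence the detector estimates $(1-p)(R_J-R_I)$. Retraining adds a bias, which stability controls. What remains is a combination of hold-out errors, and convexity controls it however strongly the splits depend on each other.

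This yields a single two-sided estimate that serves both hypotheses. Its proof needs no generalization bound for the training error, no bounded-differences inequality, and no assumption on how the risk varies inside a window. Of the overlap between two splits, only the mean is used.

The calculation also shows that the tolerance $\Delta$ must enter the threshold with coefficient $1-p$, whereas the published coefficient is $(1-p)(1+2p)$. **The detection half of the published theorem is false, so it cannot be proved literally.** Theorem 2 below contains the false-alarm half unchanged and corrects the detection half, for all values of the parameters. Section 4 gives the counterexamples, and the complete proof of Theorem 2 is in Appendix A.

### 1.1. Related Work

Harel et al. (2014) place their proof and their definition of stability in supplementary material. That material was not available to us, so we work from the statement in the proceedings and make no line-by-line comparison of proofs. Their main text speaks of error stability, a notion due to Kearns & Ron (1999), and cites Bousquet & Elisseeff (2002), whose principal notion is uniform stability. We treat both. Yu et al. (2017) use the shuffling test as the second layer of a hierarchical detector and study its error rates. We know of no earlier simplification or correction of the theorem.

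Our tools are classical. Hoeffding (1963) used convexity to bound exponential moments of averages of dependent sums. We use this in the form that subgaussian scales are subadditive (Buldygin & Kozachenko, 1980). Blum et al. (1999) applied convexity to compare cross-validation with a single hold-out. The closest earlier work is that of Cornec (2010), who bounds the error of cross-validation on i.i.d. data by a Hoeffding term plus a stability bias. Our proof of Theorem 2(a) carries that decomposition over to examples with different distributions, and treats the ordered and shuffled splits together. Part (b) adds a standard device of stability analysis: replacing training points in order to gain independence (Bousquet & Elisseeff, 2002).

## 2. Detection Scheme

Let $z_1,\dots,z_n$ be independent, with $z_t\sim\mathcal D_t$, and let the loss $\ell$ take values in $[0,1]$. For a predictor $h$ and an index set $U$, write

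$$R_t(h)=\mathbb E_{z\sim\mathcal D_t}\,\ell(h,z),\qquad R_U(h)=\frac1{|U|}\sum_{t\in U}R_t(h),\qquad \hat R_U(h)=\frac1{|U|}\sum_{t\in U}\ell(h,z_t).$$

The training window is $I=\{1,\dots,k\}$ and the test window is $J=\{k+1,\dots,n\}$. Put $m=n-k$, $p=m/n$ and $q=1-p$.

The algorithm $A$ maps a sample $S$ to a predictor $A_S$. As in Bousquet & Elisseeff (2002), it is deterministic, measurable, and indifferent to the order of $S$. For a set $V$ of $m$ indices, let $f_V$ be the predictor trained on the examples outside $V$, and let $f=f_J$. The symbol $\mathbb E_V$ denotes the uniform average over all such $V$, with the data held fixed. The detector's statistic is

$$W=\hat R_{ord}-\hat R_{perm},\qquad \hat R_{ord}=\hat R_J(f),\qquad \hat R_{perm}=\mathbb E_V\hat R_V(f_V).$$

**Definition 1** (Stability). *Let $S$ range over samples of size $k$, and let $S^-$ be $S$ with any one example removed. The algorithm has error stability $\beta=\beta_k$ if always $|R_t(A_S)-R_t(A_{S^-})|\le\beta$ for every $t$. It has uniform stability $\beta$ if always $|\ell(A_S,z)-\ell(A_{S^-},z)|\le\beta$ for every $z$.*

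Requiring error stability for all distributions, rather than only those of the stream, is the same as requiring uniform stability.

### 2.1. Abrupt (noisy) change

Let $d=R_J(f)-R_I(f)$. Fix a tolerance $\Delta\ge0$, a level $\delta\in(0,1)$, and $\eta\ge0$. In the original model, $\eta$ bounds the variation of $R_t(f)$ within each window. Set

$$\varepsilon=6m\beta+\sqrt{\frac{2\log(4/\delta)}{m}}+\eta,\qquad \gamma=\frac{2\varepsilon}{q(1+2p)},\qquad T=\varepsilon+q(1+2p)\Delta. \tag{1}$$

The hypotheses are

$$\mathcal H_0:\ |d|\le\Delta,\qquad\qquad \mathcal H_1:\ |d|\ge\Delta+\gamma.$$

In this notation, Theorem 3 of Harel et al. asserts that $|W|\le T$ under $\mathcal H_0$ and $|W|\ge T$ under $\mathcal H_1$, each with probability at least $1-\delta$.

**Theorem 2** (Detection of abrupt change, corrected).

*(a) If $A$ has error stability $\beta$, then with probability at least $1-\delta$,*

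$$|W-qd|\ \le\ 2mq\beta+\sqrt{\frac{2\log(2/\delta)}{m}}\ <\ \varepsilon. \tag{2}$$

*On this event, $\mathcal H_0$ implies $|W|<\varepsilon+q\Delta\le T$, and $|d|\ge\Delta+2\varepsilon/q$ implies $|W|>\varepsilon+q\Delta$.*

*(b) If $A$ has uniform stability $\beta$, then with probability at least $1-\delta$,*

$$|W-qd|\ \le\ 4mq\beta+\sqrt{\frac{(q^2+q)\log(2/\delta)}{2m}}\ <\ \frac{\varepsilon}{1+2p}. \tag{3}$$

*On this event, $\mathcal H_0$ implies $|W|<T/(1+2p)$, and $\mathcal H_1$ implies $|W|>T/(1+2p)$.*

The theorem relates to the published one as follows.

1. **False alarms.** Part (a) contains the published claim under $\mathcal H_0$, for either notion of stability.
2. **Detection.** Part (b) separates exactly the published hypotheses, at the published confidence level. Part (a) is the published statement with $1+2p$ deleted from (1).
3. **Assumptions.** Neither the rate $\beta_n=\mathcal O(1/n)$ nor the bound on variation within a window is used. One may take $\eta=0$ in (1) even for a noisy stream.
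4. **Probabilities.** These refer to the whole sample. Since $f$ is random, so is $d$, and the theorem provides one event on which both implications hold. In particular, if a hypothesis holds almost surely, its conclusion has probability at least $1-\delta$.

### 2.2. Gradual drift

For slow drift, the same training window is compared with successive test windows $J_1,\dots,J_{M'}$ of size $m$. Let $d_j$ and $W_j$ be the quantities above for the pair $(I,J_j)$.

**Corollary 3** (Detection of gradual change, corrected). *Replace $\delta$ by $\delta/M'$ in (1)–(3). With probability at least $1-\delta$, the conclusions of the applicable part of Theorem 2 hold for all pairs $(d_j,W_j)$ simultaneously.*

This follows by applying Theorem 2 to each pair of windows and adding the $M'$ failure probabilities. It is the corresponding correction of Theorem 4 of Harel et al.

## 3. Test Procedure

Computing $\hat R_{perm}$ exactly requires $\binom nm$ training runs. However, the proof uses only one property of the average over splits:

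$$\mathbb E_V\,\mathbf 1[t\in V]=p\qquad\text{for every }t. \tag{4}$$

This is the symmetry condition of Cornec (2010). Theorem 2 therefore holds, with the same constants, for any fixed distribution on test sets of size $m$ that satisfies (4). When $m$ divides $n$, a partition into $n/m$ blocks suffices. In general, the $n$ cyclic intervals of length $m$ suffice.

## 4. Counterexamples

### 4.1. The threshold must change

Let $A$ always predict $0$, and use the absolute loss. Let the labels be $0$ throughout $I$ and $a\in[0,1]$ throughout $J$. Then $\eta=0$, the uniform stability is $\beta=0$, and with certainty $d=a$ and $W=a-pa=qa$.

Take $a=1$, $p=\Delta=\frac12$, $m=1000$ and $\delta=0.05$. Then $\varepsilon<0.1$ and $\gamma<0.2$, so $\mathcal H_1$ holds. Nevertheless,

$$|W|=\tfrac12<\tfrac12+\varepsilon=T.$$

The largest possible change is missed with probability one.

The failure is not confined to these values. Whenever $\Delta+\gamma\le1$, the choice $a=\Delta+\gamma$ satisfies $\mathcal H_1$ and gives

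$$T-|W|=2pq\Delta+\frac{2p-1}{2p+1}\,\varepsilon .$$

This is positive for all $p>\frac12$. It is also positive for any fixed $p$, $\delta$ and $\Delta\in(0,1)$ once $n$ is large. The choices $a=\Delta$ and $a=\Delta+\gamma$ show that every valid threshold lies in $[q\Delta,\ q(\Delta+\gamma)]$. The threshold in Theorem 2(b) is the midpoint of this interval.

### 4.2. Under error stability, the slack must change too

Take $p=\frac12$, $\Delta=\eta=0$, $\delta=0.01$ and $m$ large. Use the zero-one loss on the labels $\{0,1,2\}$. The input is $0$ on $I$ and $1$ on $J$. The algorithm returns the constant predictor $0$ if all its training inputs are $0$, and the constant predictor $1$ otherwise.

In the null stream, every label is uniform on $\{0,1\}$. In the alternative stream, each label in $J$ is instead $2$ with probability $2\gamma$, and is otherwise uniform on $\{0,1\}$. The two predictors have equal risk under every $\mathcal D_t$, so the error stability is $\beta=0$ and $\gamma=2\sqrt{2\log(400)/m}$. The two streams have $d=0$ and $d=\gamma$, respectively.

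Since $f_V\equiv1$ for every $V\ne J$,

$$W=\frac1m\sum_{t\in J}\Big(\mathbf 1[y_t\ne0]-\tfrac12\mathbf 1[y_t\ne1]\Big)-\frac1{m}\sum_{t\in I}\tfrac12\mathbf 1[y_t\ne1]+\mathcal O\Big(\tbinom{2m}{m}^{-1}\Big).$$

Apart from the last term, this has mean $d/2$. The summands are bounded and independent, and their variances tend to $9/16$ on $J$ and $1/16$ on $I$. By Lindeberg's central limit theorem, $\sqrt{8m/5}\,W$ converges in distribution to $N(0,1)$ for the null stream. For the alternative stream it converges to $N(\mu,1)$, where $\mu=\sqrt{3.2\log400}\in(4.3,4.4)$.

Consider any deterministic threshold $\tau_m$ on $\sqrt{8m/5}\,|W|$, and let $\Phi$ be the standard normal distribution function. For all large $m$:

- If $\tau_m\le2.4$, the false-alarm probability is at least $2\Phi(-2.4)-o(1)>0.016$.
- If $\tau_m>2.4$, the miss probability is at least $\Phi(-2)-\Phi(-6.7)-o(1)>0.022$.

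Both exceed $\delta$. Thus, under error stability alone, no threshold on $|W|$ achieves the published slack in general.

## 5. Discussion

The shuffling statistic estimates $(1-p)d$, and both error guarantees follow from the accuracy of that estimate. Section 4 shows that the coefficient $1-p$ is forced, and that keeping the published slack takes more than error stability. We do not claim that the other constants are optimal. The experiments of Harel et al. use a permutation test rather than the threshold $T$, so the correction does not affect them.

## References

Blum, A., Kalai, A., and Langford, J. Beating the hold-out: Bounds for K-fold and progressive cross-validation. In *COLT*, pp. 203–208, 1999.

Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2:499–526, 2002.

Buldygin, V. V. and Kozachenko, Yu. V. Sub-Gaussian random variables. *Ukrainian Mathematical Journal*, 32:483–489, 1980.

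Cornec, M. Concentration inequalities of the cross-validation estimate for stable predictors. *arXiv:1011.5133*, 2010.

Harel, M., Crammer, K., El-Yaniv, R., and Mannor, S. Concept drift detection through resampling. In *ICML*, PMLR 32(2):1009–1017, 2014.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58(301):13–30, 1963.

Kearns, M. and Ron, D. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 11(6):1427–1453, 1999.

Yu, S., Abraham, Z., Wang, H., Shah, M., Wei, Y., and Príncipe, J. C. Concept drift detection and adaptation with hierarchical hypothesis testing. *arXiv:1707.07821*, 2017.

## Appendix A. Proof of Theorem 2

### A.1. Standard facts

Say that $X$ has *scale* $\sigma$ if $\mathbb E e^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Markov's inequality then gives $|X|\le\sigma\sqrt{2\log(2/\delta)}$ with probability at least $1-\delta$. Hoeffding's lemma (1963) states that if $\xi\in[0,1]$, then $\xi-\mathbb E\xi$ has scale $\frac12$. Define

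$$X(h,U)=\frac1m\sum_{t\in U}\big(\ell(h,z_t)-R_t(h)\big).$$

**Hold-out.** *If $h$ depends only on the examples outside $U$, then $X(h,U)$ has scale $\sqrt{|U|}/(2m)$, conditionally on those examples and hence also unconditionally.* Indeed, after conditioning the summands are independent, and Hoeffding's lemma applies to each.

**Convexity.** *If finitely many variables $X_i$ have scales $\sigma_i$, then $\sum_iX_i$ has scale $\sigma=\sum_i\sigma_i$, whatever their dependence.* Terms of scale zero vanish almost surely. For the others, take expectations in

$$e^{\lambda\sum_iX_i}\le\sum_i\frac{\sigma_i}{\sigma}\,e^{\lambda\sigma X_i/\sigma_i}.$$

### A.2. Proof of part (a)

By (4), $\mathbb E_VR_V(f)=qR_I(f)+pR_J(f)=R_J(f)-qd$. Therefore

$$W-qd=\underbrace{\mathbb E_V\big[R_V(f)-R_V(f_V)\big]}_{\text{bias}}+\underbrace{X(f,J)-\mathbb E_VX(f_V,V)}_{\text{noise}}.$$

The training samples of $f$ and $f_V$ differ by $K=|V\cap I|$ replacements. One replacement changes each $R_t$ by at most $2\beta$, because the two samples involved share a subsample of size $k-1$. By (4), $\mathbb E_VK=kp=mq$. So the bias is at most $2mq\beta$ in absolute value.

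The noise is a linear combination of hold-out errors of scale $1/(2\sqrt m)$, and the absolute values of the coefficients sum to at most $2$. By convexity it has scale $1/\sqrt m$. This proves (2).

Finally, if $|W-qd|<r$, the triangle inequality gives

$$|d|\le\Delta\ \Rightarrow\ |W|<r+q\Delta,\qquad\quad |d|\ge\Delta+\frac{2r}{q}\ \Rightarrow\ |W|>r+q\Delta. \tag{5}$$

Take $r=\varepsilon$. ∎

### A.3. Proof of part (b)

Fix any example $z_0$. Let $g_V$ be trained on the examples indexed by $I\setminus V$, together with $K$ copies of $z_0$. The training samples of any two of $f$, $f_V$, $g_V$ differ by at most $K$ replacements. By uniform stability, their losses at any point differ by at most $2K\beta$, and so do their risks.

In $\hat R_V(f_V)$, replace $f_V$ by $f$ on $V\cap J$ and by $g_V$ on $V\cap I$. Then write each loss as its risk plus its deviation from that risk, and replace the first of these, where it is $R_t(g_V)$, by $R_t(f)$. Each of the two steps costs at most $2K\beta$, so

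$$\big|\hat R_V(f_V)-R_V(f)-X(f,V\cap J)-X(g_V,V\cap I)\big|\le4K\beta .$$

Average over $V$. Since $\mathbb E_VX(f,V\cap J)=pX(f,J)$ by (4), we get

$$|W-qd|\le4mq\beta+\big|qX(f,J)-Y\big|,\qquad Y=\mathbb E_VX(g_V,V\cap I).$$

The predictor $g_V$ does not use the examples in $V\cap I$. By the hold-out and convexity facts, $Y$ has scale

$$\frac{\mathbb E_V\sqrt K}{2m}\le\frac{\sqrt{mq}}{2m}=\frac{\sqrt q}{2\sqrt m}.$$

Moreover, $Y$ depends only on the examples in $I$. Conditionally on these, $qX(f,J)$ has scale $q/(2\sqrt m)$. Conditioning on them therefore gives

$$\mathbb E\,e^{\lambda(qX(f,J)-Y)}\le e^{\lambda^2q^2/(8m)}\,\mathbb E\,e^{-\lambda Y}\le e^{\lambda^2(q^2+q)/(8m)},$$

which proves the first inequality in (3).

For the second inequality, note that

$$q(1+2p)=\tfrac98-2\big(p-\tfrac14\big)^2\le\tfrac98,\qquad q(1+2p)^2=2-(1+p)(1-2p)^2\le2 .$$

Hence $4q(1+2p)<6$ and $(q^2+q)(1+2p)^2\le\frac{81}{64}+2<4$, which is what is required.

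Now apply (5) with $r=\varepsilon/(1+2p)$. For this value, $2r/q=\gamma$ and $r+q\Delta=T/(1+2p)$. ∎
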